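# JUMP SIZE DENSITIES THAT DEPEND ON THE RANDOM INTENSITY IN A MIXED COMPOUND POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual has an unobserved intensity $\Lambda$. Given $\Lambda=\lambda$, it generates a compound Poisson process with intensity $\lambda$ and jump density $f_\lambda$. For $n$ independent individuals, only the number and the sum of the jumps up to time $\Delta$ are recorded. We prove that these data identify the family $(f_\lambda)$, for every distribution of $\Lambda$, when the jumps have an exponential moment.

If $\Lambda$ takes $K$ values $\lambda_\ell$, arbitrary densities are identified if and only if the numbers $\mathbb P(\Lambda=\lambda_\ell)e^{-\lambda_\ell\Delta}$ have distinct subset sums. For known $K\ge2$, $\Delta\le1$, and known bounds on the intensities and on the separation of the parameters, the minimax squared $\mathbb L^2$-risk on Sobolev balls of order $\alpha$ is of order $(\Delta n^{1/(2K-1)})^{-2\alpha/(2\alpha+1)}$. It is attained without knowing $\alpha$.

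If $\Lambda$ has an arbitrary law on a compact interval of $(0,\infty)$, the jumps have exponential tails and $\lambda\mapsto f_\lambda$ is Lipschitz, the minimax risk on sufficiently large balls is of exact order $(\log\log\log n)^{-2\alpha}$ for fixed $\Delta$. For bounded jumps it is $(\log\log n)^{-2\alpha+o(1)}$.

**Keywords.** Decompounding. Frequency-severity dependence. Identifiability. Minimax rates. Mixed compound Poisson process.

**AMS Classification.** 62G07, 62C20, 62M09.

## 1. INTRODUCTION

Decompounding is the problem of recovering the law of the terms of a random sum from observations of the sum. It was studied for Poisson counts by Buchmann and Grübel (2003) and van Es *et al.* (2007). Minimax rates for other known count distributions are given by Belomestny *et al.* (2024).

To describe a heterogeneous population, such as an insurance portfolio, Comte, Duval, Genon-Catalot and Kappus (2015) let the Poisson intensity be a random effect $\Lambda$. When the claim count and the total claim amount of each contract are recorded, they estimate the jump density without knowing the law of $\Lambda$. Estimation of that law from the counts is treated by Comte and Genon-Catalot (2015) and Fathallah (2026).

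In these decompounding models, all individuals share one jump density. In insurance data, however, frequency and severity are dependent. This dependence is usually handled with parametric models (Garrido *et al.* (2016), Oh *et al.* (2019), and Blier-Wong (2026) when individual claims are recorded). We ask what counts and totals reveal about it nonparametrically.

Let $\Lambda$ have law $\nu$ on $(0,\infty)$ and let $(f_\lambda)$ be a measurable family of probability densities on $\mathbb R$. Given $\Lambda=\lambda$, let $N$ be Poisson with mean $\lambda\Delta$, and let $\xi_1,\xi_2,\dots$ be *i.i.d.* with density $f_\lambda$, independent of $N$. We observe $n$ independent copies $(N_j,Y_j)$ of
$$(N,Y),\qquad Y=\xi_1+\dots+\xi_N. \tag{1}$$
Our targets are the family $(f_\lambda)$ and, when $\mathbb E\Lambda<\infty$, the density of a claim drawn at random from the whole portfolio,
$$\bar f=\frac1{\mathbb E\Lambda}\int\lambda f_\lambda\,\nu(d\lambda).$$

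Write $f^*(u)=\int e^{iux}f(x)dx$ and $\rho(d\lambda)=e^{-\lambda\Delta}\nu(d\lambda)$. Conditioning on $\Lambda$ gives
$$\mu_k(u):=\frac{k!}{\Delta^k}\,\mathbb E\big(\mathbf 1_{N=k}\,e^{iuY}\big)=\int\big(\lambda f_\lambda^*(u)\big)^k\rho(d\lambda),\qquad k\ge0. \tag{2}$$
Both estimators of Comte *et al.* (2015) for this observation scheme rely on taking $f^*$ out of the integral, which is no longer possible. What remains is a moment problem in the complex plane at each frequency $u$. One must solve it and then decide which value belongs to which $\lambda$.

In Section 2, $\Lambda$ takes $K$ values. Theorem 2.1 gives a necessary and sufficient condition for identifiability, with no assumption on the densities. Under a quantitative form of this condition and for known $K$, we build an adaptive estimator (Theorem 2.2) and show that its rate is minimax on Sobolev balls (Theorem 2.3). The effective sample size, which is $n\Delta$ for one class, becomes $\Delta n^{1/(2K-1)}$. Up to a scalar, only one linear combination of the densities escapes this rate, and for $K\geq 2$ it is not $\bar f$.

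In Section 3, $\nu$ is not restricted to finitely many values. Theorem 3.1 proves identifiability under a moment condition on the jumps, without any regularity of $\lambda\mapsto f_\lambda$. For compactly supported $\nu$, Lipschitz dependence on $\lambda$ and exponential tails, Theorem 3.2 finds the minimax rate, which is triply logarithmic. The lower bound already holds for one fixed, known, absolutely continuous $\nu$. For bounded jumps, our upper and lower bounds differ by a power of $\log\log\log n$, and we have not closed this gap.

The closest earlier results concern grouped observations. Vandermeulen and Scott (2019) show that $2K-1$ observations per group identify a nonparametric mixture with $K$ components, and Bonhomme *et al.* (2016) estimate mixtures from repeated measurements. There, every member of a group is observed. Meister (2007) and Duval and Kappus (2017) observe only the sum of each group, but from a single population. The exponent $1/(2K-1)$ appears for parametric mixtures in Heinrich and Kahn (2018) and Wu and Yang (2020), and our Lemma 5.1 adapts the interpolation argument of the latter to labelled complex points. The passage from moments to Wasserstein distance in Section 5.6 follows Kong and Valiant (2017). We know of no earlier nonparametric identification result or rate for model (1).

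Section 4 works out the case of two classes. Proofs are in Section 5, and the classical tools they use are stated in the Appendix.

## 2. SEMI-PARAMETRIC STRATEGY: FINITELY MANY CLASSES

### 2.1. Notation

We denote the $\mathbb L^2(\mathbb R)$ norm by $\|\cdot\|$ and convolution by $\star$. For $\alpha,L>0$, let
$$\mathcal S(\alpha,L)=\Big\{f\in\mathbb L^2(\mathbb R):\int|f^*(u)|^2(1+u^2)^\alpha du\le L\Big\}.$$
In this section $\nu=\sum_{\ell=1}^K\nu_\ell\delta_{\lambda_\ell}$ with $\nu_\ell>0$ and $\lambda_1<\dots<\lambda_K$, and we write $f_\ell$ for $f_{\lambda_\ell}$. We set
$$w_\ell=\nu_\ell e^{-\lambda_\ell\Delta},\qquad d=2K-1,\qquad T=\Delta n^{1/d},$$
$$\operatorname{gap}(w)=\min\Big\{\Big|\sum_\ell\epsilon_\ell w_\ell\Big|:\ \epsilon\in\{-1,0,1\}^K,\ \epsilon\ne0\Big\}.$$
Thus $\operatorname{gap}(w)>0$ means that the $2^K$ subset sums of the $w_\ell$ are distinct.

### 2.2. Identifiability

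The counts always determine $\nu$, since $\mathbb Ez^N=\int e^{-(1-z)\lambda\Delta}\nu(d\lambda)$ for $0<z<1$. For the densities we have the following.

**Theorem 2.1.** *Fix $\nu$ and $\Delta$. The map from $K$-tuples of probability densities $(f_1,\dots,f_K)$ to the law of $(N,Y)$ is injective if and only if $\operatorname{gap}(w)>0$. For a given $\nu$, this holds for all but finitely many $\Delta>0$.*

### 2.3. Estimation with a fixed cut-off

For $\gamma\in(0,1)$, let $\Theta$ be the compact set of pairs $(w,\lambda)\in[0,1]^K\times[\gamma,1/\gamma]^K$ with $\operatorname{gap}(w)\ge\gamma$ and $\lambda_{\ell+1}-\lambda_\ell\ge\gamma$ for $\ell<K$. We assume:

**(H)** $\Delta\le1$ and $(w,\lambda)\in\Theta$, where $K$ and $\gamma$ are known.

The empirical version of (2) is
$$\hat\mu_k(u)=\frac{k!}{n\Delta^k}\sum_{j=1}^n\mathbf 1_{N_j=k}\,e^{iuY_j}.$$
We fit the weights and intensities at $u=0$, and then the Fourier transforms one frequency at a time. With measurable choices of minimizers, let
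$$(\hat w,\hat\lambda)\in\arg\min_{(w,\lambda)\in\Theta}\sum_{k=0}^d\Big|\hat\mu_k(0)-\sum_\ell w_\ell\lambda_\ell^k\Big|^2,$$
$$\hat v(u)\in\arg\min_{v\in\mathbb C^K,\ \max|v_\ell|\le1}\ \sum_{k=1}^d\Big|\hat\mu_k(u)-\sum_\ell\hat w_\ell(\hat\lambda_\ell v_\ell)^k\Big|^2.$$
Define
$$\hat f_{\ell,m}(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-iux}\,\hat v_\ell(u)\,du,$$
and let $f_{\ell,m}$ have Fourier transform $f_\ell^*\mathbf 1_{[-\pi m,\pi m]}$.

**Proposition 2.1.** *Assume (H) and $f_1,\dots,f_K\in\mathbb L^2(\mathbb R)$. There is $C=C(K,\gamma)$ such that, for all $\ell$ and $m>0$,*
$$\mathbb E\|\hat f_{\ell,m}-f_\ell\|^2\le\|f_\ell-f_{\ell,m}\|^2+C\,\frac mT.$$

The densities may coincide, be linearly dependent or have heavy tails, and their Fourier transforms may vanish.

### 2.4. Cut-off selection

We use a penalized contrast of the kind used by Comte *et al.* (2015). Let $\mathcal M=\{1,2,4,\dots\}\cap[1,T]$ and
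$$\hat m_\ell\in\arg\min_{m\in\mathcal M}\Big(-\|\hat f_{\ell,m}\|^2+\kappa\frac mT\Big),\qquad\hat f_\ell=\hat f_{\ell,\hat m_\ell}.$$

**Theorem 2.2.** *Assume (H), $T\ge2$ and $F:=\sum_\ell\|f_\ell\|^2<\infty$. There are $\kappa_0$ and $C$, depending only on $K$ and $\gamma$, such that for $\kappa\ge\kappa_0$,*
$$\mathbb E\|\hat f_\ell-f_\ell\|^2\le\min_{m\in\mathcal M}\Big(3\|f_\ell-f_{\ell,m}\|^2+4\kappa\frac mT\Big)+C(1+F)\frac{\log T}T.$$

We estimate $\bar f$ by the convex combination $\tilde f$ of the $\hat f_\ell$ with weights proportional to $\hat w_\ell\hat\lambda_\ell e^{\hat\lambda_\ell\Delta}$.

### 2.5. Minimax rate

**Theorem 2.3.** *Let $K\ge2$, $\alpha,L>0$ and $\kappa\ge\kappa_0$. There are positive constants $c,C,T_0$, depending only on $K,\gamma,\alpha,L,\kappa$, such that the following holds for all $\nu,\Delta$ satisfying (H) and all $n$ with $T\ge T_0$. Suprema are over probability densities $f_1,\dots,f_K\in\mathcal S(\alpha,L)$.*

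*(i) We have*
$$\sup\ \mathbb E\Big(\sum_\ell\|\hat f_\ell-f_\ell\|^2+\|\tilde f-\bar f\|^2\Big)\le C\,T^{-2\alpha/(2\alpha+1)}.$$

*(ii) For every $a\in\mathbb R^K$ and every estimator $\hat h$, which may use the knowledge of $\nu$,*
$$\sup\ \mathbb E\Big\|\hat h-\sum_\ell a_\ell\lambda_\ell f_\ell\Big\|^2\ge c\,\operatorname{dist}(a,\mathbb Rw)^2\ T^{-2\alpha/(2\alpha+1)}.$$

The density $f_\ell$ corresponds to $a=e_\ell/\lambda_\ell$, for which $\operatorname{dist}(a,\mathbb Rw)\ge\gamma^2$. Hence $\hat f_\ell$ is minimax adaptive, uniformly in $\Delta\le1$.

The density $\bar f$ corresponds to $a_\ell=w_\ell e^{\lambda_\ell\Delta}/\mathbb E\Lambda$, which is never proportional to $w$. So for fixed $\nu$ and $\Delta$, each $f_\ell$ and $\bar f$ have the minimax rate
$$n^{-\frac{2\alpha}{(2K-1)(2\alpha+1)}}.$$

The exceptional direction $a=w$ is the one seen by individuals with exactly one jump. Its Fourier transform is $\mu_1$, and inverting $\hat\mu_1$ with a cut-off gives the usual rate $(n\Delta)^{-2\alpha/(2\alpha+1)}$.

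## 3. NONPARAMETRIC STRATEGY

In this section $\Delta$ is fixed. Rescaling $\Lambda$, we take $\Delta=1$.

### 3.1. Identifiability

**Theorem 3.1.** *Let $\nu$ be any law on $(0,\infty)$. Assume that $\mathbb E|\xi_1|^j<\infty$ for all $j$, and that $f_\lambda$ is determined by its moments for $\nu$-almost every $\lambda$. Both conditions hold if $\mathbb Ee^{\epsilon|\xi_1|}<\infty$ for some $\epsilon>0$. If any model $(\nu',(f'_\lambda))$ gives the same law of $(N,Y)$, then $\nu'=\nu$ and $f'_\lambda=f_\lambda$ for $\nu$-almost every $\lambda$.*

Moment determinacy cannot simply be dropped, because the counterexample in the proof of Theorem 2.1 can be chosen with all moments finite. For positive jumps, it can be traded for regularity in $\lambda$. Let $W_1$ be the Wasserstein distance of order one, and fix $I=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$.

**Proposition 3.1.** *Consider the models in which $\nu(I)=1$, each $f_\lambda$, $\lambda\in I$, is a density on $(0,\infty)$ with finite mean, and $\lambda\mapsto f_\lambda$ is Lipschitz for $W_1$. Among them, the law of $(N,Y)$ determines $\nu$, and $f_\lambda$ for $\nu$-almost every $\lambda$.*

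### 3.2. A minimum distance estimator

Put $\|h\|_e=\int e^{|x|}|h(x)|dx$ and let $L\geq1$. Let $\mathcal F_{\rm exp}$ be the set of models with $\nu(I)=1$ such that, for all $\lambda,\lambda'\in I$,
$$f_\lambda\in\mathcal S(\alpha,L),\qquad\|f_\lambda\|_e\le L,\qquad\|f_\lambda-f_{\lambda'}\|_e\le L|\lambda-\lambda'|.$$
Let $\mathcal F_{\rm bd}$ be the subset in which every $f_\lambda$ is supported in $[0,1]$.

On these classes, (2) extends to $u=-is$ for $s\in[-1,1]$. Let $s_0=1/(2L(1+\lambda_+))$ and $J=\lceil\sqrt{\log n}\rceil$, and set
$$D(\mu,\mu')=\sum_{k=1}^J\Big(|\mu_k(0)-\mu_k'(0)|+\int_{-s_0}^{s_0}|\mu_k(-is)-\mu'_k(-is)|\,ds\Big).$$
The estimator $(\hat\nu,(\hat f_\lambda))$ is a model of the class whose functions (2) minimize the distance $D$ to $\hat\mu$ up to $1/n$. For measurability, we pick it in a countable $D$-dense subset. We estimate $\bar f$ by the portfolio density of this fitted model. This estimator uses the class and serves to establish the rate. We make no claim about computing it.

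### 3.3. Minimax rate

Let $R_n(\mathcal F)$ be the minimax risk over $\mathcal F$, either for the loss $\int\|\hat f_\lambda-f_\lambda\|^2\nu(d\lambda)$ or for the squared $\mathbb L^2$-loss in estimating $\bar f$.

**Theorem 3.2.** *Let $\alpha>0$. There is $L_0=L_0(\alpha,I)$ such that, for $L\ge L_0$, for both losses and for all large $n$,*
$$\frac c{(\log\log\log n)^{2\alpha}}\le R_n(\mathcal F_{\rm exp})\le\frac C{(\log\log\log n)^{2\alpha}},$$
$$\frac c{(\log\log n)^{2\alpha}}\le R_n(\mathcal F_{\rm bd})\le C\Big(\frac{\log\log\log n}{\log\log n}\Big)^{2\alpha},$$
*where $c,C>0$ depend only on $\alpha,L,I$. The estimator of Section 3.2 attains the upper bounds. The lower bounds hold even if $\nu$ is known to have density proportional to $e^\lambda\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}$ on $I$.*

**Remark 1.** The lower bound comes from a failure of identifiability just outside the model. If the jump density may also depend on a second random effect, then $\bar f$ is not identified, even for bounded jumps (see the end of Section 5.7). A rapidly oscillating function of $\Lambda$ imitates this second effect exactly on the event $\{N<\log n\}$.

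## 4. ILLUSTRATION: TWO CLASSES

Take $\Delta=1$, $(\lambda_1,\lambda_2)=(1,3)$ and $\nu_1=\nu_2=1/2$. The second class produces 75% of all claims, but only $3/(e^2+3)\approx29\%$ of the contracts with one claim. An estimator built on these contracts is therefore inconsistent for $\bar f$ whenever $f_1\ne f_2$.

For general parameters with $K=2$, put $q=w_1/(w_1+w_2)$ and $\delta(u)=\lambda_1f_1^*(u)-\lambda_2f_2^*(u)$. The numbers $\mu_k(u)/\mu_0$ are the moments of a two-point law on $\mathbb C$. Its second and third central moments are
$$q(1-q)\,\delta(u)^2\qquad\text{and}\qquad q(1-q)(1-2q)\,\delta(u)^3.$$
Contracts with at most two claims give $\delta(u)$ up to its sign, which can be changed separately on frequency bands bounded by zeros of $\delta$. Contracts with three claims give the sign once $|\delta(u)|^3$ exceeds the noise level $(n\Delta^3)^{-1/2}$. This explains the squared error $1/T$ per frequency. The sign is lost when $q=1/2$, that is, when $\Delta=\log(\nu_2/\nu_1)/(\lambda_2-\lambda_1)$.

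## 5. PROOFS

The positive constants $c,C$ may vary between occurrences. They depend only on the quantities allowed in the statement being proved.

### 5.1. Three lemmas on power sums

For $z\in\mathbb C^K$, write $p_k(z)=\sum_\ell w_\ell z_\ell^k$.

**Lemma 5.1.** *If $\operatorname{gap}(w)\ge\gamma$ and all coordinates of $z,z'\in\mathbb C^K$ have modulus at most $R$, then*
$$\max_\ell|z_\ell-z'_\ell|^d\le C(K,\gamma,R)\max_{1\le k\le d}|p_k(z)-p_k(z')|.$$

*Proof.* Fix $\ell$ with $\delta=|z_\ell-z_\ell'|>0$. Let $x_0,\dots,x_t$, with $t\le d$, be the distinct points among the $2K$ coordinates. Join two of them if their distance is less than $\delta/(2K)$, and let $S$ be the connected component of $z_\ell$. A simple path has at most $d$ edges, so $z'_\ell\notin S$.

Let $P$ be the polynomial of degree at most $t$ that equals $\mathbf 1_S$ at $x_0,\dots,x_t$. Then $\sum_jw_j(P(z_j)-P(z'_j))$ is a signed sum of weights in which $w_\ell$ has coefficient 1. Hence
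$$\gamma\le\Big|\sum_jw_j\big(P(z_j)-P(z_j')\big)\Big|. \tag{3}$$

Let $\Gamma$ be the oriented boundary of the union of the discs of radius $\delta/(4K)$ centered at the points of $S$. It has length at most $\pi\delta$ and is at distance at least $\delta/(4K)$ from every $x_s$. By the residue theorem, the coefficients of $P$ in the Newton basis are
$$\frac1{2\pi i}\oint_\Gamma\frac{dx}{(x-x_0)\cdots(x-x_j)},\qquad0\le j\le t.$$
The $j$-th one is at most $C\delta^{-j}$ in modulus. Since $\delta\le2R$ and $|x_s|\le R$, all monomial coefficients of $P$ are at most $C\delta^{-d}$. The constant term cancels in (3), so $\gamma\le C\delta^{-d}\max_{1\le k\le d}|p_k(z)-p_k(z')|$. $\square$

The next lemma uses the classical device of characteristic functions with compact support.

**Lemma 5.2.** *Let $g$ be a probability density with $g^*$ supported in $[-1,1]$. For $z^{(1)},\dots,z^{(M)}\in\mathbb C^K$, put*
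$$h_\ell(x)=g(x)\Big(\lambda_\ell+2\operatorname{Re}\sum_{j=1}^Mz^{(j)}_\ell e^{3ijx}\Big).$$
*Then $\int h_\ell=\lambda_\ell$ and, for $k\ge1$,*
$$\sum_\ell w_\ell h_\ell^{\star k}(x)=g^{\star k}(x)\Big(p_k(\lambda)+2\operatorname{Re}\sum_{j=1}^Mp_k(z^{(j)})e^{3ijx}\Big). \tag{4}$$
*Moreover, the functions $e^{3ijx}$, $j\in\mathbb Z$, are orthonormal for the measure $g^{\star k}(x)dx$.*

*Proof.* The function $h_\ell^*$ is a linear combination of the translates $g^*(\cdot+3j)$, $|j|\le M$. Their supports are disjoint, so its $k$-th power is computed term by term, which gives (4). The other claims follow from $g^*(3j)=\mathbf 1_{j=0}$. $\square$

When the $h_\ell$ are nonnegative, $f_\ell=h_\ell/\lambda_\ell$ defines a model. The density of $(N,Y)$ at $(k,x)$, for $k\ge1$, is then $\Delta^k/k!$ times (4).

**Lemma 5.3.** *Let $K\ge2$, $w\in[0,1]^K$ with $\operatorname{gap}(w)\ge\gamma$, and $a\in\mathbb R^K$. There is $\zeta\in\mathbb C^K$ with $\max_\ell|\zeta_\ell|\le1$ such that*
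$$p_1(\zeta)=p_3(\zeta)=\dots=p_{2K-3}(\zeta)=0\quad\text{and}\quad\Big|\sum_\ell a_\ell\zeta_\ell\Big|\ge c(K,\gamma)\operatorname{dist}(a,\mathbb Rw).$$

*Proof.* Let $\mathcal V$ be the cone defined by these $K-1$ equations, and let $\zeta\in\mathcal V\setminus\{0\}$. Write each nonzero coordinate of $\zeta$ as one of $\pm y_1,\dots,\pm y_t$, where $y_1^2,\dots,y_t^2$ are the distinct nonzero values of the $\zeta_\ell^2$. The equations become
$$\sum_{s=1}^tb_sy_s\,(y_s^2)^j=0,\qquad0\le j\le K-2,$$
where each $b_s$ is a nontrivial signed sum of weights, hence nonzero. If $t\le K-1$, this contradicts the invertibility of a Vandermonde matrix. So the $\zeta_\ell^2$ are all distinct, and the Jacobian matrix $((2j+1)w_\ell\zeta_\ell^{2j})_{j,\ell}$ has rank $K-1$ at $\zeta$.

By (A1) in the Appendix, the ideal generated by $p_1,p_3,\dots,p_{2K-3}$ is radical. By the Nullstellensatz, a linear form vanishing on $\mathcal V$ belongs to this ideal. Comparing degrees, it is a multiple of $p_1$. Thus, if $a\notin\mathbb Rw$, some $\zeta\in\mathcal V$ has $\sum a_\ell\zeta_\ell\ne0$, and we can scale it so that $\max|\zeta_\ell|<1$.

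It remains to make the bound uniform. Since $p_1(\zeta)=0$, we may assume $a\perp w$ and $|a|=1$. The set of such pairs $(w,a)$ is compact. By the rank condition and the implicit function theorem, the solution $\zeta$ can be continued continuously to nearby $w$. This gives a positive lower bound near each pair, and a finite covering concludes. $\square$

### 5.2. Proof of Theorem 2.1

If $\operatorname{gap}(w)>0$, then (2) and Lemma 5.1 show that the law of $(N,Y)$ determines $(\lambda_\ell f_\ell^*(u))_\ell$ for every $u$.

If $\operatorname{gap}(w)=0$, there are disjoint nonempty sets $A,B$ with $\sum_Aw_\ell=\sum_Bw_\ell$. Apply Lemma 5.2 with $M=1$, once with $z^{(1)}=(\lambda_1/2)\mathbf 1_A$ and once with $z^{(1)}=(\lambda_1/2)\mathbf 1_B$. The $h_\ell$ are nonnegative and the two models differ. All power sums agree, so by (4) the laws of $(N,Y)$ coincide. One may take $g$ in the Schwartz class, in which case all moments are finite.

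Finally, for each $\epsilon\neq0$, the exponential sum $\Delta\mapsto\sum\epsilon_\ell\nu_\ell e^{-\lambda_\ell\Delta}$ has at most $K-1$ real zeros, by Rolle's theorem. $\square$

### 5.3. Proofs of Proposition 2.1 and Theorem 2.2

Put
$$\varepsilon(u)^2=\sum_{k=1}^d|\hat\mu_k(u)-\mu_k(u)|^2,\qquad\varepsilon_0^2=\sum_{k=0}^d|\hat\mu_k(0)-\mu_k(0)|^2.$$
Since $\operatorname{Var}\hat\mu_k(u)\le k!\,\mu_k(0)/(n\Delta^k)$ and $\Delta\le1$, both have expectation at most $CT^{-d}$.

Consider $\Phi(w,\lambda)=(\sum_\ell w_\ell\lambda_\ell^k)_{0\le k\le d}$. This map is injective on $\Theta$, because a signed measure with at most $2K$ atoms and vanishing moments of orders $0,\dots,d$ is zero. Its Jacobian is a confluent Vandermonde matrix times an invertible diagonal matrix, so it is invertible. By compactness, $\Phi^{-1}$ is Lipschitz on $\Phi(\Theta)$. Hence
$$|\hat w-w|+|\hat\lambda-\lambda|\le C\varepsilon_0. \tag{5}$$

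Let $G(u)=\max_\ell|f_\ell^*(u)|\le1$. By (5), the criterion defining $\hat v(u)$, evaluated at $v=(f^*_\ell(u))_\ell$, is at most $C(\varepsilon(u)+\varepsilon_0G(u))^2$. The same is then true at $\hat v(u)$. Lemma 5.1, applied with the weights $\hat w$, gives
$$|\hat v_\ell(u)-f_\ell^*(u)|^{2d}\le C\big(\varepsilon(u)^2+\varepsilon_0^2G(u)^2\big).$$
Multiply by $T^d$ and use $y^{1/d}\le1+y$ to obtain
$$|\hat v_\ell(u)-f_\ell^*(u)|^2\le\frac CT\Big(1+T^d\varepsilon(u)^2+T^d\varepsilon_0^2G(u)^2\Big). \tag{6}$$
The right side has expectation at most $C/T$. Plancherel's formula now proves Proposition 2.1.

For Theorem 2.2, let $V(m)=\|\hat f_{\ell,m}-f_{\ell,m}\|^2$ and $S_m=T^d\int_{-\pi m}^{\pi m}\varepsilon(u)^2du$. By (6),
$$V(m)\le\frac CT\big(m+S_m+T^d\varepsilon_0^2F\big),\qquad\mathbb ES_m\le Cm. \tag{7}$$

We next bound the variance of $S_m$. Fix $1\le k\le d$, and let $Q(u)=\mathbb E(\mathbf 1_{N=k}e^{iuY})$, so that $|Q|\le C\Delta^kG$. View $X_j(u)=\mathbf 1_{N_j=k}e^{iuY_j}-Q(u)$ as centered *i.i.d.* elements of $\mathbb L^2([-\pi m,\pi m])$. The $k$-th term of $S_m$ is $k!^2\Delta^{d-2k}\|\sum_jX_j\|^2/n$. Expanding the square into uncorrelated terms gives
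$$\operatorname{Var}\Big(\frac1n\Big\|\sum_jX_j\Big\|^2\Big)\le\frac{\mathbb E\|X_1\|^4}n+2\,\mathbb E|\langle X_1,X_2\rangle|^2.$$
Here $\mathbb E\|X_1\|^4\le Cm^2\Delta^k$, and
$$\mathbb E|\langle X_1,X_2\rangle|^2=\iint_{[-\pi m,\pi m]^2}|Q(u-v)-Q(u)Q(-v)|^2du\,dv\le Cm\Delta^{2k}F.$$
Therefore $\operatorname{Var}S_m\le C(m^2T^{-d}+mF)\le Cm(1+F)$ for $m\in\mathcal M$.

As $(x-m)_+\le x^2/(4m)$, we get $\mathbb E(S_m-\mathbb ES_m-m)_+\le C(1+F)$. Summing over $\mathcal M$ and using (7), we find $C_1=C_1(K,\gamma)$ such that
$$\mathbb E\max_{m\in\mathcal M}\Big(V(m)-C_1\frac mT\Big)_+\le C(1+F)\frac{\log T}T. \tag{8}$$

Drop the index $\ell$. The function $\hat f_m$ minimizes $\|t\|^2-\pi^{-1}\operatorname{Re}\int t^*\overline{\hat v}$ among functions with $t^*$ supported in $[-\pi m,\pi m]$, and the minimum is $-\|\hat f_m\|^2$. Comparing $\hat f_{\hat m}$ with $f_m$ gives, for $m\in\mathcal M$,
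$$\|\hat f_{\hat m}-f\|^2\le\|f_m-f\|^2+\kappa\frac{m-\hat m}T+2\|\hat f_{\hat m}-f_m\|\sqrt{V(m\vee\hat m)}.$$
The last term is at most $\frac12\|\hat f_{\hat m}-f\|^2+\frac12\|f_m-f\|^2+4V(m\vee\hat m)$. Hence
$$\|\hat f_{\hat m}-f\|^2\le3\|f_m-f\|^2+2\kappa\frac{m-\hat m}T+8V(m\vee\hat m).$$
With $\kappa_0=4C_1$, the theorem follows from (8). $\square$

### 5.4. Proof of Theorem 2.3

**(i)** On $\mathcal S(\alpha,L)$ we have $\|f_\ell-f_{\ell,m}\|^2\le Cm^{-2\alpha}$ and $F\le KL$. Apply Theorem 2.2 with $m\asymp T^{1/(2\alpha+1)}$. By (5), estimating the weights in $\tilde f$ adds at most $CF\,\mathbb E\varepsilon_0^2\le C/T$ to the risk.

**(ii)** Take $\zeta$ from Lemma 5.3. Let $g$ be the Fejér density with $g^*(u)=(1-|u|/u_0)_+$, where $u_0\le1$ is so small that $g\in\mathcal S(\alpha,L/2)$. For a small constant $b\le1$, put
$$M=\lceil T^{1/(2\alpha+1)}\rceil,\qquad r^2=b/T.$$
For $\omega\in\{-1,1\}^M$, let $h_{\ell,\omega}$ be given by Lemma 5.2 with $z^{(j)}=r\omega_j\zeta$, and let $f_{\ell,\omega}=h_{\ell,\omega}/\lambda_\ell$. The Sobolev integral of $f_{\ell,\omega}$ is at most $L/2+Cr^2M^{2\alpha+1}$, which is at most $L$ for small $b$.

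*Positivity.* Let $\Omega_0$ be the set of $\omega$ with $\sup_x|\sum_j\omega_je^{ijx}|\le\gamma/(4r)$. For $\omega\in\Omega_0$ we have $h_{\ell,\omega}\ge\gamma g/2$, so the $f_{\ell,\omega}$ are densities.

The threshold $\gamma/(4r)$ is at least $cM^{\alpha+1/2}$, and the trigonometric sum is $M^2$-Lipschitz. Apply Hoeffding's inequality at $M^2$ equally spaced points of $[0,2\pi]$. For large $T$, a uniformly drawn $\omega$ falls outside $\Omega_0$ with probability at most $4M^2e^{-cM^{2\alpha}}\le1/2$.

A Hamming ball of radius $M/4$ has probability at most $e^{-M/8}$. So $\Omega_0$ contains a set $\Omega$ of at least $e^{M/8}/2$ points with mutual Hamming distances at least $M/4$.

*Separation.* For distinct $\omega,\omega'\in\Omega$, the disjointness of the Fourier supports gives
$$\Big\|\sum_\ell a_\ell(h_{\ell,\omega}-h_{\ell,\omega'})\Big\|^2\ge2Mr^2\|g\|^2\Big|\sum_\ell a_\ell\zeta_\ell\Big|^2\ge c\,b\operatorname{dist}(a,\mathbb Rw)^2\,T^{-2\alpha/(2\alpha+1)}.$$

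*Divergence.* We have $p_k(z^{(j)})=r^k\omega_j^kp_k(\zeta)$, with $|p_k(\zeta)|\le1$. This does not depend on $\omega$ when $k$ is even, and it vanishes when $k<d$ is odd. So the laws $P_\omega$ of $(N,Y)$ agree on $\{N<d\}$.

For $k\ge d$, use (4), the orthonormality in Lemma 5.2, and the bound $\sum_\ell w_\ell h_{\ell,\omega'}^{\star k}\ge\gamma(\gamma/2)^kg^{\star k}$. They give
$$\chi^2(P_\omega,P_{\omega'})\le\sum_{k\ge d}\frac{\Delta^k}{k!}\,\frac{8Mr^{2k}}{\gamma(\gamma/2)^k}\le CM(\Delta r^2)^d=\frac{CMb^d}n.$$
For small $b$, the Kullback-Leibler divergences between the $n$-samples are thus at most $M/32$. Fano's inequality (A4) completes the proof. $\square$

### 5.5. Proofs of Theorem 3.1 and Proposition 3.1

In both statements, the counts give $\nu'=\nu$.

**Theorem 3.1.** For $0<z<1$, let $S_{z,\lambda}$ be compound Poisson with intensity $z\lambda$ and jump density $f_\lambda$. Define $S'_{z,\lambda}$ in the same way from $f'_\lambda$. For Borel $\phi\ge0$,
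$$\mathbb E\big(z^N\phi(Y)\big)=\int e^{-(1-z)\lambda}\,\mathbb E\phi(S_{z,\lambda})\,\nu(d\lambda)=\int e^{-(1-z)\lambda}\,\mathbb E\phi(S'_{z,\lambda})\,\nu(d\lambda). \tag{9}$$
For $\phi(y)=|y|^j$, the left side is at most $\sup_k(k^jz^k)\,\mathbb E|\xi_1|^j<\infty$. So (9) also holds for $\phi(y)=y^j$. It follows too that $S'_{1/2,\lambda}$, and hence $f'_\lambda$, has all moments for $\nu$-almost every $\lambda$.

Let $m_j(\lambda)$ and $m'_j(\lambda)$ be the moments of $f_\lambda$ and $f'_\lambda$. The $j$-th cumulant of $S_{z,\lambda}$ is $z\lambda m_j(\lambda)$. A $j$-th cumulant is bounded in modulus by a constant $C_j$ times the $j$-th absolute moment. Hence $\lambda m_j(\lambda)$, and likewise $\lambda m_j'(\lambda)$, is integrable for $e^{-(1-z)\lambda}\nu(d\lambda)$.

Suppose that $m_l=m'_l$ almost everywhere for $1\le l<j$. A $j$-th moment is the $j$-th cumulant plus a universal polynomial in the lower cumulants. Therefore (9) gives
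$$\int e^{-(1-z)\lambda}\,\lambda\big(m_j(\lambda)-m'_j(\lambda)\big)\,\nu(d\lambda)=0\qquad\text{for all }0<z<1.$$
By uniqueness of Laplace transforms, $m_j=m'_j$ almost everywhere. Induction on $j$ and moment determinacy conclude. $\square$

**Proposition 3.1.** Define
$$Z_s(\lambda)=\lambda\int e^{sx}f_\lambda(x)\,dx. \tag{10}$$
For $s<0$, the function $e^{sx}-1$ is $|s|$-Lipschitz on $[0,\infty)$ and vanishes at 0. So $Z_s(\lambda)-\lambda$ has Lipschitz constant $O(|s|)$ on $I$, and $Z_s$ is increasing for small $|s|$. The same holds for the function $Z'_s$ of a second model.

Since $Y\ge0$, identity (2) holds at $u=-is$. Thus the bounded functions $Z_s$ and $Z'_s$ have the same moments under $\rho$, and hence the same distribution. Two increasing functions with the same distribution under $\rho$ agree $\rho$-almost everywhere. Apply this to all small negative rational $s$ and use the uniqueness of Laplace transforms. $\square$

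### 5.6. Proof of the upper bounds in Theorem 3.2

Put $[h]=\int_{-s_0}^{s_0}\big|\int e^{sx}h(x)dx\big|\,ds$.

**Lemma 5.4.** *Let $\|h\|_e\le2L$, $h\in\mathcal S(\alpha,4L)$ and $[h]\le\delta$, with $\delta$ small enough. Then $\|h\|^2\le C\psi(\delta)$ with $\psi(\delta)=(\log\log\frac1\delta)^{-2\alpha}$. If $h$ is supported in $[0,1]$, one may take $\psi(\delta)=(\log\log\frac1\delta/\log\frac1\delta)^{2\alpha}$.*

*Proof.* The function $H(s)=(2L)^{-1}\int e^{sx}h(x)dx$ is analytic and bounded by 1 on $|\operatorname{Re}s|<1$. It is therefore Lipschitz on $[-s_0,s_0]$, and so $|H|\le C\sqrt\delta\le e^{-A}$ on this interval, where $A=\frac13\log\frac1\delta$. For any $U>0$,
$$\|h\|^2\le CU\sup_{|u|\le U}|H(iu)|^2+CU^{-2\alpha}. \tag{11}$$

The map $y=\tan(\pi s/4)$ sends the strip onto the unit disc and $[-s_0,s_0]$ onto a compact slit. Let $\varpi(y)$ be the harmonic measure of the slit in the slit disc, extended by 1 on the slit. It is continuous and positive in the disc. Comparison with $\log(1/|y|)$ on an outer annulus gives $\varpi(y)\ge c(1-|y|)$.

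For $s=iu$ we have $1-|y|=1-\tanh(\pi|u|/4)\ge e^{-\pi|u|/2}$. The two-constants theorem (A3) yields $|H(iu)|\le\exp(-cAe^{-\pi|u|/2})$. Taking $U=\pi^{-1}\log A$ in (11) proves the first claim.

If $h$ is supported in $[0,1]$, then $H$ is entire and $|H(s)|\le e^{|s|}$. Let $R=A/(4\log A)$, and apply (A3) to $H(s_0(y+1/y)/2)$ on the annulus $1<|y|<eR$. For $1\le|y|\le R$ and large $A$, its modulus is at most
$$\exp\Big(-\frac A{1+\log R}+es_0R\Big)\le\exp\Big(-\frac A{2\log A}\Big).$$
These values of $y$ cover all $s=iu$ with $|u|\le s_0R/4$. Take $U=s_0R/4$ in (11). $\square$

We turn to the estimator. Define $Z_s$ by (10) on $I$, and put $Z_s(0)=0$. For $|s|\le1$ we have $0\le Z_s\le L\lambda_+$ and $|e^{sx}-1|\le|s|e^{|x|}$. Hence, for $|s|\le s_0$, the function $Z_s(\lambda)-\lambda$ is $\frac12$-Lipschitz on $\{0\}\cup I$. So $Z_s$ is increasing and $\frac32$-Lipschitz there. The same holds for the function $\hat Z_s$ of the fitted model.

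Complete $\rho$ and $\hat\rho=e^{-\lambda}\hat\nu$ to probability measures by adding mass at 0, and let $q,\hat q$ be their quantile functions. By monotonicity,
$$W(s):=\int_0^1\big|Z_s(q(t))-\hat Z_s(\hat q(t))\big|\,dt$$
is the $W_1$ distance between the laws of $Z_s\circ q$ and $\hat Z_s\circ\hat q$. For $k\geq1$, these laws have $k$-th moments $\mu_k(-is)$ and $\mu^{\rm fit}_k(-is)$, where $\mu^{\rm fit}$ is (2) for the fitted model. By Kantorovich duality and (A2),
$$W(0)+\int_{-s_0}^{s_0}W(s)\,ds\le\frac CJ+C^JD(\mu,\mu^{\rm fit}).$$

By construction, $D(\mu,\mu^{\rm fit})\le2D(\mu,\hat\mu)+1/n$. Also,
$$\operatorname{Var}\hat\mu_k(-is)\le k!\,\mu_k(-2is)/n\le k!\,(L\lambda_+)^k/n.$$
Since $J=\lceil\sqrt{\log n}\rceil$, we get $C^J\,\mathbb ED(\mu,\mu^{\rm fit})\le n^{-1/2+o(1)}$. Therefore
$$\mathbb E\Big(W(0)+\int_{-s_0}^{s_0}W(s)\,ds\Big)\le\frac CJ. \tag{12}$$

Now $W(0)=\int_0^1|q-\hat q|$, so the Lipschitz property of $\hat Z_s$ gives $\int|Z_s-\hat Z_s|\,d\rho\le W(s)+\frac32W(0)$. As $\lambda\ge\lambda_-$ and $\nu\le e^{\lambda_+}\rho$, (12) implies
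$$\mathbb E\int[f_\lambda-\hat f_\lambda]\,\nu(d\lambda)\le C/J.$$
By Markov's inequality, the set where $[f_\lambda-\hat f_\lambda]>J^{-1/2}$ has $\mathbb P\otimes\nu$-measure at most $CJ^{-1/2}$. On this set use $\|f_\lambda-\hat f_\lambda\|^2\le C$, and off it use Lemma 5.4. The risk is at most $C\psi(J^{-1/2})+CJ^{-1/2}$, which is the stated bound for each class.

For the portfolio density, note that
$$\int e^{sx}\bar f(x)\,dx=\frac{\int_0^1e^{q(t)}Z_s(q(t))\,dt}{\int_0^1e^{q(t)}q(t)\,dt},$$
where the denominator equals $\mathbb E\Lambda\geq\lambda_-$. Passing to the fitted model changes this ratio by at most $C(W(s)+W(0))$. Both portfolio densities lie in $\mathcal S(\alpha,L)$ and have $\|\cdot\|_e\le L$, by convexity. So the same argument applies. $\square$

### 5.7. Proof of the lower bounds in Theorem 3.2

Let $\nu$ be the law in the statement, and now let $J=\lceil\log n\rceil$. We build two models with the same law on $\{N<J\}$.

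**Step 1. A curve with the moments of a disc.** Write $\lambda\in I$ as $\lambda=\lambda_0+\beta\cos\theta$ with $\theta\in[0,\pi]$, where $\lambda_0$ and $\beta$ are the center and half-length of $I$. Under $\rho$ normalized to a probability, $\theta$ has density $(2/\pi)\sin^2\theta$. Let $\tau(x)=(2/\pi)\arcsin(\sin x)$ be the triangular wave, and set
$$\chi(\lambda)=\cos\theta,\qquad\sigma(\lambda)=\sin\theta\ \tau\big((J+2)\theta\big).$$
Since $|\tau((J+2)\theta)|\le(J+2)\sin\theta$, differentiation shows that $\sigma$ is $CJ$-Lipschitz on $I$.

For $k+l<J$, the mean of $\chi^k\sigma^l$ is
$$\frac1\pi\int_{-\pi}^\pi\cos^k\theta\,\sin^{l+2}\theta\ \tau\big((J+2)\theta\big)^l\,d\theta,$$
because the integrand is even. The factor $\cos^k\theta\sin^{l+2}\theta$ is a trigonometric polynomial of degree less than $J+2$. The last factor only has frequencies in $(J+2)\mathbb Z$, so it may be replaced by its average. That average is $\mathbb EV^l$, with $V$ uniform on $[-1,1]$.

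Thus $(\chi,\sigma)$ has the same moments of total order less than $J$ as $(X_1,X_2)=(\cos\theta,V\sin\theta)$, with $V$ independent of $\theta$. This vector is uniform on the unit disc. By rotation invariance,
$$\mathbb E(xX_1+yX_2)^k=\begin{cases}(x^2+y^2)^{k/2}\,\mathbb EX_1^k,&k\text{ even},\\0,&k\text{ odd}.\end{cases} \tag{13}$$
Being a polynomial identity, (13) holds for complex $x,y$ too.

**Step 2. A density with a small Fourier transform.** We need $U=U_n\to\infty$ and an even probability density $g$ such that, for large $n$,
$$\int e^{2|x|}g(x)\,dx\le C,\qquad g\in\mathcal S(\alpha,C),\qquad\sup_{|u|\ge U/2}|g^*(u)|\le J^{-2}, \tag{14}$$
with $C$ depending only on $\alpha$.

For $\mathcal F_{\rm exp}$, let $\phi^*(u)=\exp(-\cosh(u/2))$. Then $\phi$ is real and even. Shifting the inversion integral to $\operatorname{Im}u=\pm2$ gives $|\phi(x)|\le Ce^{-2|x|}$. Take $g=\phi^2/\|\phi\|^2$. Its transform is a multiple of $\phi^*\star\phi^*$, so $|g^*(u)|\le C\exp(-\cosh(u/4))$. Hence (14) holds with
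$$U=9\log\log J\asymp\log\log\log n.$$

For $\mathcal F_{\rm bd}$, let $p=\lceil2\log J\rceil$. Take for $g$ a fixed even $C^\infty$ density supported in $[-1/8,1/8]$, convolved $p$ times with the uniform law on $[-1/(8p),1/(8p)]$. Then $g$ is supported in $[-1/4,1/4]$ and $|g^*(u)|\le(8p/|u|)^p$. Hence (14) holds with
$$U=16ep\asymp\log\log n.$$

**Step 3. The two models.** Let $t=U^{-\alpha/2}$ and $g_U(x)=t\,g(x)\sin(Ux)$. Put $A=g^*$ and $B=g_U^*$, so that $B(u)=t(A(u+U)-A(u-U))/(2i)$. Define
$$\lambda f_\lambda=\lambda\,g\star g+\beta\chi(\lambda)\,g_U\star g_U,$$
$$\lambda f'_\lambda=\lambda\,g\star g-\beta\chi(\lambda)\,g_U\star g_U+2\beta\sigma(\lambda)\,g\star g_U.$$
We have $\int g_U=0$, $|g_U|\le tg$ and $t\to0$. So for large $n$ these are probability densities bounded by $2\,g\star g$, and their norms $\|\cdot\|_e$ are bounded. Their Sobolev integrals are bounded too, since $|AB|\le|A|$ and $\int|B|^4(1+u^2)^\alpha du\le Ct^4U^{2\alpha}=C$.

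For each $u$ and each sign, one of $|u|$ and $|u\pm U|$ is at least $U/2$. So (14) gives $\|g\star g_U\|\le CJ^{-2}$. Splitting the integral at $|x|=\log J$,
$$\|g\star g_U\|_e\le J\|g\star g_U\|+\frac1J\int e^{2|x|}(g\star g)(x)\,dx\le\frac CJ.$$
This compensates for the Lipschitz constant of $\sigma$. Both models thus lie in $\mathcal F_{\rm exp}$ when $L\ge L_0(\alpha,I)$.

In the bounded case, we finally translate all jumps by $1/2$. This puts both models in $\mathcal F_{\rm bd}$, after enlarging $L_0$. It replaces $Y$ by $Y+N/2$, so it affects none of the distances below.

**Step 4. The models cannot be distinguished.** Since $\lambda=\lambda_0+\beta\chi$,
$$\lambda f_\lambda^*=\lambda_0A^2+\beta\,(A^2+B^2)\chi,\qquad\lambda f_\lambda'^*=\lambda_0A^2+\beta\big((A^2-B^2)\chi+2AB\,\sigma\big).$$
Now
$$(A^2+B^2)^2=(A^2-B^2)^2+(2AB)^2.$$
By the binomial formula, Step 1 and (13), the two models have the same $\mu_k(u)$ for all $u$ and all $k<J$. Their laws therefore coincide on $\{N<J\}$. The total variation distance between the $n$-samples is at most
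$$n\,\mathbb P(N\ge J)\le n\,\lambda_+^J/J!\longrightarrow0.$$

**Step 5. Separation.** By (14), $g$ has a bounded first absolute moment, so $|A|\ge1/2$ on a fixed neighborhood of 0. Hence $|B|\ge t/8$ on an interval of fixed length around $U$, and $\|g_U\star g_U\|\ge ct^2$. We have
$$\lambda(f_\lambda-f'_\lambda)=2\beta\chi(\lambda)\,g_U\star g_U-2\beta\sigma(\lambda)\,g\star g_U,$$
and the last term has norm $O(J^{-2})=o(t^2)$. Moreover $\int\chi\,d\nu>0$, since $\nu$ is a law symmetric about $\lambda_0$ tilted by $e^\lambda$. It follows that
$$\int\|f_\lambda-f'_\lambda\|^2\nu(d\lambda)\ge cU^{-2\alpha},\qquad\|\bar f-\bar f'\|^2\ge cU^{-2\alpha}.$$
The two-point bound (A4) completes the proof. $\square$

To justify Remark 1, take a compactly supported $g$ and replace $\sigma(\lambda)$ in $f'_\lambda$ by $V\sin\theta$, where $V$ is a second individual random effect. Then (13) applies for every $k$, so the two laws of $(N,Y)$ are equal. The portfolio densities differ by a nonzero multiple of $g_U\star g_U$.

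## 6. APPENDIX

**(A1) Jacobian criterion** (Eisenbud (1995), Proposition 18.13 and Theorem 18.15). Let $P_1,\dots,P_r$ be nonconstant homogeneous polynomials on $\mathbb C^K$, with $r<K$. If their Jacobian matrix has rank $r$ at every common zero other than 0, then the ideal they generate is radical.

**(A2) Polynomial approximation** (inequalities of Jackson and Bernstein; see DeVore and Lorentz (1993)). Let $\phi$ be 1-Lipschitz on $[0,R]$ with $\phi(0)=0$. For each $J\ge1$, there is a polynomial of degree at most $J$ within $C/J$ of $\phi$ on $[0,R]$, whose coefficients are bounded by $C^J$. Here $C$ depends only on $R$.

**(A3) Two-constants theorem** (Ransford (1995), Section 4.3). Let $H$ be analytic with $|H|\le M$ on a bounded domain. If $\limsup|H|\le\eta\le M$ at every point of a Borel part $E$ of the boundary, then $|H(y)|\le\eta^{\varpi(y)}M^{1-\varpi(y)}$, where $\varpi(y)$ is the harmonic measure of $E$ at $y$. On an annulus, this is Hadamard's three-circles theorem.

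**(A4) Testing bounds** (Tsybakov (2009), Chapter 2). Consider finitely many parameters, indexed by $\Omega$, at mutual distances at least $2\delta$. If all Kullback-Leibler divergences between the laws of the sample are at most $\mathcal K$, the maximal squared risk of any estimator is at least $\delta^2\big(1-(\mathcal K+\log2)/\log|\Omega|\big)$. If $|\Omega|=2$ and the two laws are at total variation distance $v$, it is at least $\delta^2(1-v)/2$.
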